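# On the Number of Outer Iterations in Lagrangian Methods for Strongly Convex Problems with One Functional Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex function over a compact convex set under one convex constraint satisfying the Slater condition. The dichotomy methods of Stonyakin, Alkousa, Titov and Piskunova work in $O(\log\frac1\varepsilon)$ stages, each of which uses (sub)gradients of the Lagrangian with one fixed multiplier. We determine how far the number of stages can be reduced. For known problem constants, $\sqrt{2\log_2(1/\varepsilon)}$ stages suffice for Lipschitz-continuous functions and $\sqrt{\log_2(1/\varepsilon)}$ for functions with Lipschitz-continuous gradients, up to an additive term $O(\log\log\frac1\varepsilon)$. High-dimensional examples with fixed numerical constants show that both estimates are exact, up to the same term, for deterministic methods whose number of oracle calls is bounded independently of the dimension. The lower bounds persist when auxiliary problems with arbitrary additional convex terms are solved exactly. In the smooth case our method also needs only $O(\log\frac1\varepsilon)$ oracle calls in total.

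**Keywords:** Optimization with functional constraint · Lower complexity bound · Dichotomy method · Linearly constrained Lagrangian · Strongly convex objective function · Resisting oracle

## 1 Introduction

A standard way to handle a functional constraint is to fix a multiplier, work with the Lagrangian for some time, and then revise the multiplier. Stonyakin, Alkousa, Titov and Piskunova [13], following [6], applied this scheme to the problem

$$f^*=\min\{f(x):\ x\in Q,\ g(x)\le 0\},\tag{1}$$

where $Q$ is convex and compact, $f$ is $\mu$-strongly convex, $g$ is convex, and the Slater condition holds. They choose the multiplier $\lambda$ by dichotomy and minimize $F_\lambda=f+\lambda g$ by a first-order method. As in [13], we consider two types of assumptions: either the subgradients in use are bounded,

$$\|f'(x)\|\le M_f,\qquad \|g'(x)\|\le M_g,\tag{2}$$

or

$$\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|,\qquad \|\nabla g(x)-\nabla g(y)\|\le L_g\|x-y\|\tag{3}$$

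for all $x,y\in Q$. The norm is Euclidean. The complexity estimates in [13] are $O(\varepsilon^{-2}\log\frac1\varepsilon)$ under (2) and $O(\log^2\frac1\varepsilon)$ under (3). In both, one factor $\log\frac1\varepsilon$ is the number of outer iterations, which we call *stages*.

Later work extended the approach to a few constraints by cutting-plane methods in the dual space [14,15], again with at least logarithmically many dual steps in the estimates. For smooth problems, Zhang and Lan [16] reached the optimal total of $O(\log\frac1\varepsilon)$ gradient evaluations, using $\nabla f$ and $\nabla g$ separately at every iteration. Superlinear convergence of outer iterations is known locally under additional assumptions. Examples are Robinson's linearly constrained Lagrangian method [11], under second-order and regularity conditions, and the secant method for a semismooth multiplier equation [8].

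We ask how many stages are needed in the worst case under (2) or (3) alone, when the inner solver, the warm starts and the rule for the multiplier are arbitrary. We are not aware of an earlier bound $o(\log\frac1\varepsilon)$, or of a lower bound, for this quantity.

The contributions are as follows. The problem constants are regarded as fixed and known.

- Under (2), Algorithm 1 uses $\sqrt{2\log_2(1/\varepsilon)}+O(\log\log\frac1\varepsilon)$ stages and $O\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big)$ oracle calls (Theorem 1).
- Under (3), Algorithm 2 uses $\sqrt{\log_2(1/\varepsilon)}+O(1)$ stages and $O(\log\frac1\varepsilon)$ oracle calls (Theorem 2). Thus the number of stages and their average length in the estimate $O(\log^2\frac1\varepsilon)$ can both be replaced by their square roots.
- Both stage counts are optimal up to an additive $O(\log\log\frac1\varepsilon)$ for deterministic methods with any dimension-independent bound on the number of calls (Theorem 3 and Corollary 1). The examples have absolute constants, and even $g$ is strongly convex in them.

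The square root has a simple source. Let $\lambda^*>0$ be an optimal multiplier and let $0\le a\le\lambda^*$. Then $F_a=\theta f+(1-\theta)F_{\lambda^*}$ with $\theta=1-a/\lambda^*$. If $f\ge f^*-\Delta$ on the intersection of $Q$ with a half-space containing the feasible set, then $F_a\ge f^*-\theta\Delta$ there. So a stage can multiply the error of a linear relaxation by the relative error of the multiplier, which is of order $2^{-k}$ after $k$ halvings. The product of these factors is about $2^{-k^2/2}$. Smoothness allows each factor to be squared.

Section 2 contains the problem statement and the oracle model. Section 3 describes and analyzes the two algorithms, and Sect. 4 proves the lower bounds. In Sect. 5 we compare the estimates with earlier ones and state their limits.

## 2 Problem Statement

Let $x^*$ be the solution of (1), and let $D$ bound the diameter of $Q$. A point $x\in Q$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$ and $g(x)\le\varepsilon$. A method is given $Q$, $\mu$ and the constants in (2) or (3). As in [13], it also has a point $\bar x\in Q$ and a number $\Lambda>0$ with

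$$g(\bar x)<0,\qquad f(\bar x)+\Lambda g(\bar x)\le\min_Q f.\tag{4}$$

By Lagrange duality there is $\lambda^*\ge0$ such that

$$F_{\lambda^*}(x)\ge f^*+\frac\mu2\|x-x^*\|^2\quad(x\in Q),\qquad F_\lambda(x^*)\le f^*\quad(\lambda\ge0).\tag{5}$$

Taking $x=\bar x$ gives $\lambda^*\le\Lambda$. We call $u\in Q$ a *$\delta$-minimizer* of $F_\lambda$ if $F_\lambda(u)\le\min_QF_\lambda+\delta$. By (5), such a point satisfies

$$F_\lambda(u)\le f^*+\delta,\qquad \frac\mu2\|u-x^*\|^2\le(\lambda^*-\lambda)g(u)+\delta.\tag{6}$$

For an interval $[a,b]\subset[0,\Lambda]$ with midpoint $\lambda$ and half-length $h$ we put

$$\Phi=\max\{F_a,F_b\}=F_\lambda+h|g|.$$

### 2.1 Oracle and Stages

An oracle call at $(x,\lambda)\in Q\times[0,\infty)$ returns

$$f(x),\qquad g(x),\qquad F'_\lambda(x)=f'(x)+\lambda g'(x).$$

Here $f'$ and $g'$ are fixed selections of subgradients, and they are the gradients under (3). A *stage* is a maximal sequence of consecutive calls with the same $\lambda$. In particular, returning to an earlier multiplier starts a new stage. Computations with known objects, including $Q$, are not counted.

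Each outer iteration in [13] is one stage. Two calls at the same point with different multipliers determine $f'(x)$ and $g'(x)$ separately. Hence, if stages are not counted, this is the usual first-order oracle.

### 2.2 Auxiliary Problems

Our auxiliary problems have the form

$$\Psi(x)=F_\lambda(x)+H|\ell(x)|\to\min_{x\in Q},\tag{7}$$

where $H\ge0$ and $\ell$ is a known affine function. This is Robinson's subproblem [11] with a penalized linear constraint, as in Friedlander and Saunders [5].

Under (2), put $M=M_f+2\Lambda M_g$. The next lemma is a standard primal-dual estimate (cf. [3]). We prove it in the form we need.

**Lemma 1.** *Assume (2), $\lambda+H\le2\Lambda$ and $\|\nabla\ell\|\le M_g$. Using $N=\lceil2M^2/(\mu\delta)\rceil$ calls $(x^i,\lambda)$, one can find $z\in\{x^1,\dots,x^N\}$ and $\tau\in[-H,H]$ such that*

$$f+\lambda\bar g+\tau\ell\ge\Psi(z)-\delta\quad\text{on }Q,\tag{8}$$

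*where $\bar g(x)=\frac{2}{N(N+1)}\sum_{i=1}^N i\,\big(g(x^i)+\langle g'(x^i),x-x^i\rangle\big)$. In particular, $\Psi(z)\le\min_Q\Psi+\delta$.*

*Proof.* Put $A_i=i(i+1)/2$ and

$$q_i(x)=F_\lambda(x^i)+\langle F'_\lambda(x^i),x-x^i\rangle+\frac\mu2\|x-x^i\|^2,\qquad S_i=\sum_{j=1}^i j\,(q_j+H|\ell|).$$

Let $x^1=\bar x$, let $x^{i+1}$ minimize $S_i$ on $Q$, and let $m_i$ be the minimal value, with $m_0=0$. The function $S_{i-1}$ is $\mu A_{i-1}$-strongly convex. So, with $d=\|x^{i+1}-x^i\|$,

$$m_i\ge m_{i-1}+i\Psi(x^i)-iMd+\frac{\mu A_i}2d^2\ge m_{i-1}+i\Psi(x^i)-\frac{M^2}\mu.$$

Let $z$ be the point among $x^1,\dots,x^N$ with the least value of $\Psi$. Summation gives $m_N/A_N\ge\Psi(z)-\delta$.

By the minimax theorem, there is $\tau\in[-H,H]$ with $A_N^{-1}\sum_i iq_i+\tau\ell\ge m_N/A_N$ on $Q$. This $\tau$ depends only on known data. Strong convexity of $f$ gives $A_N^{-1}\sum_iiq_i\le f+\lambda\bar g$, which proves (8). The last claim follows because the left-hand side of (8) is at most $\Psi$. □

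The function $\bar g$ is not known during the stage. It becomes known when the calls at $x^1,\dots,x^N$ are repeated with the next multiplier.

Under (3), assume $L_f\ge\mu$ and put $L=L_f+(\Lambda+1)L_g$ and $\kappa=L/\mu$. Let $\lambda\le\Lambda$, and let $z^*$ solve (7). The composite method of similar triangles [10, Sect. 6.1.3], started at $y\in Q$, evaluates $\nabla F_\lambda$ only in $Q$ and has objective error at most $4L\|y-z^*\|^2/N^2$ after $N$ steps. Restart it every $\lceil6\sqrt\kappa\rceil$ steps. For $\zeta\in(0,\frac12]$ we then obtain, in $O(\sqrt\kappa\log\frac1\zeta)$ calls, a point $z=\mathrm{FG}(\Psi,y,\zeta)$ with

$$\Psi(z)-\Psi(z^*)\le\frac\mu2\zeta^2\|y-z^*\|^2,\qquad\|z-z^*\|\le\zeta\|y-z^*\|.\tag{9}$$

## 3 Algorithms and Estimates of the Number of Stages

Both algorithms halve the localization interval, exactly or almost exactly. In the same stage they solve problems of the form (7), with $H$ proportional to the length of the interval.

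In Algorithm 1, the operation $\mathrm{Cut}(\lambda)$ computes a $\delta$-minimizer $u$ of $F_\lambda$ by Lemma 1 with $H=0$ and $\ell=0$. It sets $(a,x_a):=(\lambda,u)$ if $g(u)>0$, and $(b,x_b):=(\lambda,u)$ otherwise.

**Algorithm 1** (assumption (2))

*Require:* $0<\varepsilon\le MD/2$; $\delta=\varepsilon/12$; $n=\log_2(2MD/\varepsilon)$; $K=\lceil\sqrt{2n}\rceil$.

1. Set $(b,x_b):=(\Lambda,\bar x)$ and perform $\mathrm{Cut}(\Lambda\varepsilon/(MD))$. If the point $u$ obtained has $g(u)\le0$, return $u$.
2. While $b>9a/8$, perform $\mathrm{Cut}(\sqrt{ab})$.
3. Set $t:=(a+b)/2$, and let $\ell$ be the constant function $-M_gD$.
4. For $k=1,\dots,K$:
   - (a) Set $\lambda:=(a+b)/2$ and $h:=(b-a)/2$. If $k>1$, repeat the calls of the previous step (b) with this $\lambda$, which makes $\ell$ known.
   - (b) Obtain $z,\tau,\bar g$ from Lemma 1 for $\Psi=F_\lambda+2h|\ell|$.
   - (c) If $\tau\ge0$, set $(t,\ell):=\big(\lambda+\tau,\ \frac{\lambda\bar g+\tau\ell}{\lambda+\tau}\big)$. Otherwise set $(t,\ell):=\big(\frac{\lambda t}{t+|\tau|},\ \bar g\big)$.
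   - (d) Perform $\mathrm{Cut}(\lambda)$.
5. Set $y:=x_b$ if $g(z)>0$, and $y:=x_a$ otherwise. Choose $\alpha\in[0,1]$ with $\alpha g(z)+(1-\alpha)g(y)=0$.

*Ensure:* $\hat x=\alpha z+(1-\alpha)y$.

**Algorithm 2** (assumption (3))

*Require:* $0<\varepsilon\le LD^2/2$; $n=\log_2(LD^2/\varepsilon)$; $k_0=\lceil\log_2(150\kappa)\rceil$; $K=k_0+\lceil\sqrt n\rceil+1$; $\zeta=4^{-K}$.

1. Set $[a,b]:=[0,\Lambda]$, $y:=\bar x$ and $c:=0$.
2. For $k=0,\dots,K$:
   - (a) Set $\lambda:=(a+b)/2$ and $h:=(b-a)/2$.
   - (b) Skip this step if $k\le k_0$. Otherwise find $p:=\nabla g(y)$ from two calls at $y$, made just before and just after the change of multiplier. Put $\omega:=2^{k_0-k}$. For $j=1,\dots,\lceil\log_2K\rceil$, with $p$ fixed, set
   $$y:=\mathrm{FG}\big(F_\lambda+h\,|g(y)+\langle p,\cdot-y\rangle|,\ y,\ \tfrac14\omega^{2^{-j}}\big).$$
   - (c) Set $u:=\mathrm{FG}(F_\lambda,y,\zeta)$ and $\delta:=2\mu\zeta^2\|u-y\|^2$.
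   - (d) If $h|g(u)|>K\delta$, go to (e). Otherwise set $y:=u$ and $c:=c+1$, then go to step 3 if $c=K$, and to (c) if not.
   - (e) If $g(u)>0$, set $a:=\lambda-h/K$. Otherwise set $b:=\lambda+h/K$.
3. Find $\nabla f(y)$ and $\nabla g(y)$ by one more change of multiplier.

*Ensure:* the minimizer $\hat x$ over $Q$ of
$$f(y)+\langle\nabla f(y),x-y\rangle+(\Lambda+1)\big[g(y)+\langle\nabla g(y),x-y\rangle\big]_++\frac L2\|x-y\|^2.\tag{10}$$

*Remark 1.* Step 4(c) of Algorithm 1 aggregates cuts in the spirit of Kiwiel [7]. Step 2(b) of Algorithm 2 updates the constraint value while keeping its gradient, as in second-order corrections [4]. Contraction governed by the similarity of two objectives is familiar from distributed optimization [12], and a related interplay of values and slopes occurs in level-set methods [1]. Here the dichotomy forces the contraction factors to decrease geometrically, with no regularity beyond (4).

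### 3.1 Estimate for Lipschitz-Continuous Functionals

Call $(t,\ell)$ a *$\Delta$-certificate* if $t>0$, the function $\ell$ is affine with $\|\nabla\ell\|\le M_g$, and

$$\ell\le g,\qquad f+t\ell\ge f^*-\Delta\qquad\text{on }Q.\tag{11}$$

At $x^*$ this gives $-\Delta/t\le\ell(x^*)\le0$. In particular, $\Delta\ge0$.

**Lemma 2.** *Suppose that at step 4(b) of Algorithm 1 we have $\Phi\ge f^*-\delta$ on $Q$ and $\theta:=h/\lambda\le1/16$. Let $(t,\ell)$ be a $\Delta$-certificate with $|t-\lambda|\le7h$, and put $\Delta'=8\theta\Delta+3\delta$. Then $\Phi(z)\le f^*+\Delta'$, and step 4(c) produces a $\Delta'$-certificate $(t',\ell')$ with $|t'-\lambda|\le3h$.*

*Proof.* Since $t\ge\lambda/2$, we have $|\ell(x^*)|\le2\Delta/\lambda$. Hence

$$\Psi(z)\le\Psi(x^*)+\delta\le f^*+4\theta\Delta+\delta.\tag{12}$$

Put $e=g(z)-\ell(z)\ge0$ and $s=|\ell(z)|$. From $|g(z)|\le s+e$ we get

$$f^*-\delta\le\Phi(z)\le\Psi(z)-hs+he,\tag{13}$$

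so $hs\le he+4\theta\Delta+2\delta$. Now (11) and (12) give

$$\begin{aligned}\lambda e&=F_\lambda(z)-(f+t\ell)(z)+(t-\lambda)\ell(z)\\&\le\Psi(z)-2hs-f^*+\Delta+7hs\\&\le(1+24\theta)\Delta+11\delta+5he.\end{aligned}$$

As $\theta\le1/16$, it follows that $\frac{11}{16}\lambda e\le\frac52\Delta+11\delta$, and therefore $he\le4\theta\Delta+\delta$. Substituting this in (13), we obtain $\Phi(z)\le f^*+8\theta\Delta+2\delta$ and $\Psi(z)\ge f^*-4\theta\Delta-2\delta$. By (8),

$$f+\lambda\bar g+\tau\ell\ge f^*-4\theta\Delta-3\delta\quad\text{on }Q.\tag{14}$$

If $\tau\ge0$, the left-hand side of (14) is $f+t'\ell'$. The function $\ell'$ is a convex combination of $\bar g$ and $\ell$, and $|t'-\lambda|\le2h$. This proves the claim in this case.

If $\tau<0$, multiply the second inequality of (11) by $|\tau|/t\le4\theta$ and add it to (14). The terms with $\ell$ cancel. Division by $1+|\tau|/t$ gives $f+t'\bar g\ge f^*-\Delta'$. Finally,

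$$0\le\lambda-t'=\frac{\lambda|\tau|}{t+|\tau|}\le\frac{2h\lambda}{\lambda-5h}\le3h.\qquad\square$$

**Theorem 1.** *Assume (2) and (4). For $0<\varepsilon\le MD/2$, Algorithm 1 returns $\hat x\in Q$ with $g(\hat x)\le0$ and $f(\hat x)-f^*\le\varepsilon$. It uses at most*

$$\sqrt{2n}+\log_2n+6\ \text{ stages},\qquad n=\log_2\frac{2MD}\varepsilon,$$

*and at most $3\lceil24M^2/(\mu\varepsilon)\rceil$ calls per stage.*

*Proof.* If the algorithm returns in step 1, then $F_\lambda(u)\le F_\lambda(x^*)+\delta$ gives $f(u)-f^*\le\delta+\lambda M_gD\le\varepsilon$. Otherwise, by (4) and (6), we have from then on

$$g(x_a)>0\ge g(x_b),\qquad F_a(x_a)\le f^*+\delta,\qquad F_b(x_b)\le f^*+\delta.\tag{15}$$

We claim that $\Phi\ge f^*-\delta$ on $Q$ throughout. For $\lambda^*\in[a,b]$ this follows from (5). If $\lambda^*<a$, then

$$F_a\ge F_a(x_a)-\delta\ge F_{\lambda^*}(x_a)-\delta\ge f^*-\delta.$$

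If $\lambda^*>b$, then $b<\Lambda$. So $x_b$ is a $\delta$-minimizer of $F_b$, and the same argument applies.

Since $g(x_a)>0$, we have $g\ge-M_gD$ on $Q$. Thus step 3 gives an $MD$-certificate. After step 2 we have $(b-a)/2\le a/16$, so $\theta\le2^{-k-3}$ at iteration $k$ of step 4. The condition $|t-\lambda|\le7h$ holds initially. It is preserved because the midpoint moves by $h/2$ and $3h+h/2=7(h/2)$.

Lemma 2 therefore applies at every iteration, with $\Delta_0=MD$ and

$$\Delta_k=2^{-k}\Delta_{k-1}+3\delta\le2^{-k(k+1)/2}MD+6\delta.$$

Hence $\Delta_K\le\varepsilon$. Shrinking the interval does not increase $\Phi$, so at step 5 both $F_a(z)$ and $F_b(z)$ are at most $f^*+\varepsilon$.

By convexity, $g(\hat x)\le0$ and $f(\hat x)\le\alpha f(z)+(1-\alpha)f(y)$. By the choice of $\alpha$, the last expression does not change if $f$ is replaced by $F_b$ (when $y=x_b$) or by $F_a$ (when $y=x_a$). So it is at most $f^*+\varepsilon$ by (15).

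Step 1 takes one stage and step 4 takes $K\le\sqrt{2n}+1$. Each stage of step 2 halves $\ln(b/a)$, which starts at $\ln(MD/\varepsilon)$, so there are at most $\log_2n+4$ such stages. A stage contains at most two applications of Lemma 1 and one repetition of earlier calls. □

### 3.2 The Case of Smooth Functionals

**Lemma 3.** *Suppose that at step 2(b) of Algorithm 2 we have $\lambda^*\in[a,b]$ and $q:=hL_g/\mu\le\omega/100$. Let $y_0,y_1,\dots$ be the successive values of $y$ in this step, and let $r=\|y_0-x^*\|$. Then*

$$\|y_j-x^*\|\le r_j:=\omega^{1-2^{-j}}r.$$

*Proof.* The case $j=0$ is trivial. For the induction step write $s=r_{j-1}$, and note that $\omega r\le r_j=\sqrt{\omega rs}\le s\le r$.

Let $\ell=g(y_{j-1})+\langle p,\cdot-y_{j-1}\rangle$ and $\Psi=F_\lambda+h|\ell|$. Let $z^*$ minimize $\Psi$ on $Q$, and put $d=\|z^*-x^*\|$. By (5), $\Phi(z^*)-\Phi(x^*)\ge\mu d^2/2$. By strong convexity, $\Psi(x^*)-\Psi(z^*)\ge\mu d^2/2$. Adding these inequalities, we get

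$$\mu d^2\le h\,|g(z^*)-\ell(z^*)|+h\,|g(x^*)-\ell(x^*)|.$$

Since $p=\nabla g(y_0)$ and $\|y_{j-1}-y_0\|\le2r$,

$$|g(x)-\ell(x)|\le L_g\Big(2r\|x-y_{j-1}\|+\tfrac12\|x-y_{j-1}\|^2\Big).$$

Consequently,

$$d^2\le q\Big(2r(d+s)+\tfrac12(d+s)^2+2rs+\tfrac12s^2\Big)\le q\Big(3rd+5rs+\tfrac12d^2\Big).$$

As $q\le1$, this gives $d^2\le6qrd+10qrs$. Therefore $d\le6qr+\sqrt{10qrs}\le r_j/2$. By (9),

$$\|y_j-z^*\|\le\tfrac14\omega^{2^{-j}}(s+d)\le\tfrac12\omega^{2^{-j}}s=r_j/2,$$

and the triangle inequality completes the step. □

**Theorem 2.** *Assume (3) and (4). For $0<\varepsilon\le LD^2/2$, Algorithm 2 returns an $\varepsilon$-solution. It uses at most*

$$\sqrt n+\log_2\kappa+13\ \text{ stages},\qquad n=\log_2\frac{LD^2}\varepsilon,$$

*and $O\big(\sqrt\kappa\,(n+\log^2\kappa)\big)$ calls in total.*

*Proof.* Consider step 2(c), and assume inductively that $\lambda^*\in[a,b]$. Let $x(\lambda)$ minimize $F_\lambda$ on $Q$. By (9), $\|y-x(\lambda)\|\le2\|u-y\|$, so $u$ is a $\delta$-minimizer of $F_\lambda$.

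If $h|g(u)|>K\delta$, then the inequality $(\lambda^*-\lambda)g(u)\ge-\delta$ from (6) shows that step 2(e) keeps $\lambda^*$ in the interval. Otherwise (6) gives $\frac\mu2\|u-x^*\|^2\le(K+1)\delta$. Since $K\ge8$,

$$\|u-x^*\|\le2\zeta\sqrt{K+1}\,\|u-y\|\le2^{-K-1}\big(\|u-x^*\|+\|y-x^*\|\big).$$

Thus each replacement $y:=u$ multiplies $\|y-x^*\|$ by at most $2^{-K}$.

Step 2(e) changes the midpoint and multiplies $h$ by $\frac12(1+\frac1K)$. Hence $h\le\frac32\Lambda2^{-k}$ at iteration $k\le K$, and

$$100\,hL_g/\mu\le150\kappa\,2^{-k}\le2^{k_0-k}.$$

So Lemma 3 applies. Since $\omega\ge2^{-K}$ and the last index $j$ satisfies $2^j\ge K$, step 2(b) multiplies $\|y-x^*\|$ by at most $2\omega$.

Put $m=K-k_0=\lceil\sqrt n\rceil+1$. If the loop in step 2 is completed, the distance to $x^*$ is multiplied by at most $\prod_{i=1}^m2^{1-i}=2^{-m(m-1)/2}$. If the loop is left because $c=K$, the distance is multiplied by at most $2^{-K^2}$. In both cases $\|y-x^*\|^2\le2^{-n}D^2=\varepsilon/L$ at step 3.

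Let $P=f+(\Lambda+1)[g]_+$. The function (10) lies between $P(x)$ and $P(x)+\frac L2\|x-y\|^2$. Comparing its values at $\hat x$ and $x^*$ gives $P(\hat x)\le f^*+\varepsilon$, so $f(\hat x)-f^*\le\varepsilon$. By (5), $f(\hat x)+\Lambda[g(\hat x)]_+\ge f^*$, so also $g(\hat x)\le\varepsilon$.

There are at most $K+2\le\sqrt n+\log_2\kappa+13$ stages. Step 2(c) is executed at most $2K+1$ times, at a cost of $O(\sqrt\kappa K)$ calls each. One execution of step 2(b) costs $\sum_jO\big(\sqrt\kappa(1+K2^{-j})\big)=O(\sqrt\kappa K)$ calls. The total is $O(\sqrt\kappa K^2)$. □

## 4 Lower Bounds

Here we allow a second kind of call. The method may name $\lambda$ and any closed convex function $\psi$ that is finite somewhere on $Q$, and receive the exact minimizer of $F_\lambda+\psi$ on $Q$. This covers proximal terms, cutting planes and linearized constraints. Stages are defined as before.

For an integer $K\ge1$, put $P_{-1}=1$ and

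$$\eta_k=\frac{2^{-k}}{96K},\qquad P_k=\eta_0\eta_1\cdots\eta_k\quad(0\le k\le K).$$

Thus $P_K=2^{-K(K+1)/2}(96K)^{-K-1}$.

**Theorem 3.** *Let $K,N\ge1$, and fix one of the following classes, with $\mu=1$, $D=2$ and $\Lambda=5$:*

- *(A) assumption (2) with $M_f=M_g=18$;*
- *(B) assumption (3) with $L_f=L_g=3$.*

*There are a convex compact set $Q\subset\mathbb R^{1+K(N+2)}$ and a point $\bar x\in Q$ with the following property. For every deterministic method that uses at most $K$ stages and at most $N$ calls of the two kinds, the class contains a problem on $Q$ satisfying (4) for which the output $\hat x\in Q$ has*

$$\max\{f(\hat x)-f^*,\ g(\hat x)\}\ge\begin{cases}P_K/2&\text{in case (A)},\\ P_K^2/2&\text{in case (B)}.\end{cases}$$

*Both $f$ and $g$ are $1$-strongly convex on $Q$.*

The proof uses a resisting oracle [9] that releases one direction per round, as in communication lower bounds [2]. The particular feature here is that the $k$-th direction enters $f$ and $g$ with coefficients that cancel in the Lagrangian of stage $k$.

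### 4.1 The Family of Problems

Define radii $\rho_k$, weights $E_k$ and a function $T$ as follows.

| Case | $\rho_k$ | $E_k$ | $T(s,\xi;\beta)$ |
|---|---|---|---|
| (A) | $\sqrt{P_k}$ | $P_{k-1}$ | $[(2+\beta)(2s-1)-\beta\xi]_+$ |
| (B) | $P_k$ | $\rho_{k-1}\rho_k/8$ | $\beta s^2(1-\xi)$ |

In both cases $T(1,1;\beta)$ does not depend on $\beta$. Let

$$Q=\{x=(w,x_1,\dots,x_K):\ w\in[0,1],\ x_k\in\mathbb R^{N+2},\ \|x_k\|\le\rho_k\},\qquad\bar x=(1,0,\dots,0).$$

The diameter of $Q$ is less than 2.

A problem of the family is specified by unit vectors $v_k\in\mathbb R^{N+2}$ and numbers $\alpha_k,\beta_k\in[-1,1]$, for $1\le k\le K$. Put $\xi_0\equiv1$ and $\xi_k=\langle v_k,x_k\rangle/\rho_k\in[-1,1]$, and let

$$\begin{aligned}f(x)&=\|x\|^2+3w+\sum_{k=1}^KE_k\,T(\xi_{k-1},\xi_k;\alpha_k),\\ g(x)&=\|x\|^2-3w+\sum_{k=1}^KE_k\,T(\xi_{k-1},\xi_k;\beta_k)-C,\end{aligned}\tag{16}$$

where $C=\sum_{k=1}^K\big(\rho_k^2+E_kT(1,1;0)\big)$. In case (A), the selected subgradient of a term $[\,\cdot\,]_+$ is the gradient of its argument if the argument is positive, and zero otherwise.

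**Lemma 4.** *The functions (16) are $1$-strongly convex on $Q$, belong to the chosen class, and satisfy (4) with $\Lambda=5$.*

*Proof.* In case (A) all terms of the sums are convex. The subgradient of the $k$-th term has norm at most

$$E_k\Big(\frac6{\rho_{k-1}}+\frac1{\rho_k}\Big)\le\frac{7E_k}{\rho_k}=7\sqrt{2P_{k-2}}\le7\sqrt2\cdot96^{-(k-1)/2}.$$

These bounds sum to less than 12. The gradient of $\|x\|^2\pm3w$ has norm less than 6 on $Q$.

In case (B) the Hessian of either sum acts on the span of the $v_k$, each placed in its own block. It is tridiagonal in this orthonormal basis. In absolute value, its diagonal entries are at most $4E_k/\rho_{k-1}^2\le\frac12$, and its off-diagonal entries are at most $2E_k/(\rho_{k-1}\rho_k)=\frac14$. Its norm is therefore at most 1. So the Hessians of $f$ and $g$ lie between $I$ and $3I$ on $Q$.

At $\bar x$ only the first term of each sum can be nonzero, and its absolute value is at most $3E_1\le\frac1{32}$. Thus $g(\bar x)\le-1$ and $f(\bar x)+5g(\bar x)\le-\frac12$. On $Q$ we have $f\ge-2\sum_kE_k\ge-\frac12$, which gives (4). □

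**Lemma 5.** *Suppose that some $\lambda^*\in[0,1]$ satisfies*

$$32\eta_k\le d_k:=\alpha_k+\lambda^*\beta_k\le1\qquad(1\le k\le K).\tag{17}$$

*Then every $x\in Q$ with $\xi_K=0$ has $\max\{f(x)-f^*,g(x)\}\ge\rho_K^2/2$.*

*Proof.* Let $x^\circ=(0,\rho_1v_1,\dots,\rho_Kv_K)$. All $\xi_k$ equal 1 at this point, so $g(x^\circ)=0$ and both functions are differentiable there.

The derivative of $F_{\lambda^*}$ with respect to $w$ at $x^\circ$ is $3-3\lambda^*\ge0$. Its gradient with respect to $x_k$ is $(\gamma_k/\rho_k)v_k$, where in case (A)

$$\gamma_k=2(1+\lambda^*)\rho_k^2-d_kE_k+2E_{k+1}\big(2(1+\lambda^*)+d_{k+1}\big)\le4P_k-32P_k+10P_k<0.$$

The term with $E_{k+1}$ is absent for $k=K$. In case (B),

$$\gamma_k=2(1+\lambda^*)\rho_k^2-d_kE_k\le4\rho_k^2-4\eta_k\rho_{k-1}\rho_k=0.$$

The point $\rho_kv_k$ maximizes $\langle v_k,\cdot\rangle$ on the $k$-th ball, so $x^\circ$ minimizes $F_{\lambda^*}$ on $Q$. Together with $g(x^\circ)=0$, this shows that $x^\circ=x^*$ and $F_{\lambda^*}(x^*)=f^*$.

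If $\xi_K=0$, then $\|x-x^*\|\ge\rho_K$. Since $F_{\lambda^*}$ is $(1+\lambda^*)$-strongly convex,

$$f(x)-f^*+\lambda^*g(x)\ge(1+\lambda^*)\rho_K^2/2,$$

and the claim follows. □

### 4.2 Proof of Theorem 3

We choose the parameters of (16) while the method runs. If it stops before stage $K$, we add empty stages with multiplier 0. By a *query point* we mean either the point of a call of the first kind or the answer to a call of the second kind.

*Choice of the parameters.* Put $m_k=2^{-k}/K=96\eta_k$ and $I_0=[0,1]$. At the start of stage $k$ the method names $\lambda_k$. Let $I_{k-1}=[a,b]$ have midpoint $c$.

- If $\lambda_k\le c$, set $\sigma_k=1$ and $I_k=[c+m_k,b]$.
- If $\lambda_k>c$, set $\sigma_k=-1$ and $I_k=[a,c-m_k]$.

By induction, $I_k$ has length $2^{-k}(1-k/K)$, so it is nonempty. Define

$$\alpha_k=-\frac{\sigma_k\lambda_k}{1+\lambda_k},\qquad\beta_k=\frac{\sigma_k}{1+\lambda_k},\qquad\text{so that}\quad\alpha_k+\lambda_k\beta_k=0.\tag{18}$$

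At the *end* of stage $k$, choose $v_k$ orthogonal to the $k$-th blocks of all query points so far. Choose $v_K$ to be orthogonal to the last block of $\hat x$ as well. The dimension $N+2$ makes this possible. As a result,

$$\xi_j=0\ \text{ for all }j\ge k\ \text{ at every query point of stage }k.\tag{19}$$

*Consistency of the answers.* We must show that correct answers can be given in stage $k$ using only parameters already chosen. Consider the terms of (16) at a point satisfying (19).

The terms with index $j<k$ are already defined. A term with $j>k$ has $\xi_{j-1}=\xi_j=0$, so its value and gradient vanish. Indeed, in case (A) the argument of $[\,\cdot\,]_+$ is at most $-1$, and in case (B) the term contains the factor $\xi_{j-1}^2$.

The values of the $k$-th terms do not depend on $v_k$, because $\xi_k=0$. It remains to consider their contribution to $F'_{\lambda_k}$. In case (B) they cancel identically in $F_{\lambda_k}$, by (18). In case (A) the two arguments equal $(2+\alpha_k)(2\xi_{k-1}-1)$ and $(2+\beta_k)(2\xi_{k-1}-1)$, so they have the same sign. By (18), the contribution is $4(1+\lambda_k)E_k\nabla\xi_{k-1}$ if this sign is positive, and zero otherwise. Thus calls of the first kind can be answered without knowing $v_k$.

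For calls of the second kind, let $G_k$ be obtained from $F_{\lambda_k}$ by deleting the terms with $j>k$ and putting $\xi_k=0$ in the $k$-th terms. This function is known during stage $k$, and it is strongly convex by the argument of Lemma 4. We answer with the minimizer $z$ of $G_k+\psi$ on $Q$. It becomes a query point and so satisfies (19).

In case (B), $\nabla F_{\lambda_k}(z)=\nabla G_k(z)$, so $z$ satisfies the optimality condition for $F_{\lambda_k}+\psi$. In case (A), the deleted terms are nonnegative. Moreover, $[U]_++\lambda_k[V]_+\ge[U+\lambda_kV]_+$ and (18) show that the $k$-th terms contribute at least $2(1+\lambda_k)E_k[2\xi_{k-1}-1]_+$, which is their contribution to $G_k$. So $F_{\lambda_k}\ge G_k$, with equality at $z$. In both cases $z$ is the minimizer of $F_{\lambda_k}+\psi$ for the final problem.

*The error of the output.* The interval $I_K$ is a single point $\lambda^*\in[0,1]$. It lies in every $I_k$, so $\sigma_k(\lambda^*-\lambda_k)\ge m_k$ and

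$$d_k=\frac{|\lambda^*-\lambda_k|}{1+\lambda_k}\le1.$$

If $\lambda_k\le2$, then $d_k\ge m_k/3=32\eta_k$. If $\lambda_k>2$, then $d_k\ge\frac{\lambda_k-1}{\lambda_k+1}\ge\frac13\ge32\eta_k$. Hence (17) holds. The output has $\xi_K=0$, and Lemmas 4 and 5 complete the proof. □

### 4.3 The Optimal Number of Stages

Fix constants $0<\mu\le1$, $D\ge2$ and $\Lambda\ge5$. Fix also $M_f,M_g\ge18$ in (2), or $L_f,L_g\ge3$ in (3). Let $K(\varepsilon)$ be the least $K$ such that, for some $N$, a deterministic method finds an $\varepsilon$-solution of every problem of this class, in every dimension, within $K$ stages and $N$ calls.

**Corollary 1.** *With or without calls of the second kind, as $\varepsilon\to0$,*

$$K(\varepsilon)=\sqrt{\nu\log_2\frac1\varepsilon}+O\Big(\log\log\frac1\varepsilon\Big),\qquad\nu=\begin{cases}2&\text{under (2)},\\1&\text{under (3)}.\end{cases}$$

*Proof.* The upper bounds are Theorems 1 and 2. Conversely, suppose that $K\ge1$ stages suffice. Theorem 3 gives $\varepsilon\ge\frac12P_K^{2/\nu}$. With $B=\log_2(96K)$, this implies

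$$\nu\log_2\frac1\varepsilon\le\nu+(K+1)(K+2B)\le(K+B+1)^2.$$

Hence $K+\log_2(192K)\ge\sqrt{\nu\log_2(1/\varepsilon)}$, which yields the lower bound. □

## 5 Comparison with Earlier Methods

The table shows the dependence on $\varepsilon$ for fixed problem constants, with $n=\log_2(1/\varepsilon)$. The lower bounds on the total number of calls are the classical ones for unconstrained problems [9,10].

| Assumption | Method or bound | Stages | Calls |
|---|---|---|---|
| (2) | Dichotomy [13] | $O(n)$ | $O(n/\varepsilon^2)$ |
| (2) | Algorithm 1 | $\sqrt{2n}+O(\log n)$ | $O(\sqrt n/\varepsilon)$ |
| (2) | Lower bound | $\sqrt{2n}-O(\log n)$ | $\Omega(1/\varepsilon)$ |
| (3) | Dichotomy [13] | $O(n)$ | $O(n^2)$ |
| (3) | Zhang and Lan [16] | $O(n)$ | $O(n)$ |
| (3) | Algorithm 2 | $\sqrt n+O(1)$ | $O(n)$ |
| (3) | Lower bound | $\sqrt n-O(\log n)$ | $\Omega(n)$ |

Algorithm 2 has the optimal order in $\varepsilon$ in both columns. Algorithm 1 has the asymptotically optimal number of stages, but our estimate of its calls exceeds the lower bound by a factor $\sqrt n$.

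The upper bounds concern oracle complexity. Each inner step minimizes over $Q$ a known quadratic plus a simple piecewise linear term, and this work is not counted. Both algorithms use the value of $\mu$, which the outer loop in [13] does not. The gain is asymptotic, and we make no claim about running times at moderate accuracy.

The lower bounds need a large dimension: in fixed dimension, sufficiently many values of $f$ and $g$ solve the problem within one stage. The set $Q$ in the examples depends on $K$ and $N$, and $\nabla g(x^*)$ lies in the span of the active normals of $Q$. So there is no conflict with local quadratic convergence at regular solutions [11]. An outer iteration of an augmented Lagrangian method is in general not a single stage, because its inner gradients use a multiplier that depends on $x$.

Finally, the cancellation (18) is fitted to the multipliers of a deterministic method. We do not know whether randomization can reduce the number of stages further.
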